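# Signal Thresholds for Ultra-High Dimensional Variable Screening Along the LASSO and LAR Paths

Claude

*Autonomous unpublished manuscript*

Wang (2009) called a solution path screening consistent if at least one of its models contains every relevant predictor. We ask how strong the weakest signal must be for the LASSO and least angle regression (LAR) paths to have this property, when the covariance matrix is only known to be well conditioned. With $d_0$ relevant predictors among $d$, existing LASSO theory requires coefficients $d_0^{1/2}$ times the noise level $\sigma(\log d/n)^{1/2}$. We show that the price of shrinkage along the path is only $d_0^{1/3}$ for the LASSO and $\log d_0$ for LAR. Neither factor can be reduced, even if the path is followed to interpolation. A second obstruction, caused by the selection of tied irrelevant predictors, occurs at $\sigma(d_0/n)^{1/2}$. Together, the two obstructions give the exact boundary, in polynomial rates, for screening with $O(d_0)$ predictors. A randomly drawn tuning parameter attains the cube root rate, whereas a prescribed one does not.

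KEY WORDS: Beta-min condition; LASSO; Least angle regression; Screening consistency; Solution path; Ultra-high dimensional predictor.

## 1. INTRODUCTION

Variable screening replaces a very large set of predictors by a small one without losing any that matter (Fan and Lv 2008). Wang (2009) formulated this goal for an entire solution path, by requiring only that some model on the path cover the true model. He established the property for forward regression under bounded eigenvalues. The LARS algorithm (Efron et al. 2004) served in that article as a numerical benchmark, and its path was not analyzed. LARS has two standard versions. The LAR version never removes a predictor. The other version permits removals and computes the LASSO (Tibshirani 1996).

Let $r_n=\sigma(\log d/n)^{1/2}$. Under eigenvalue conditions, the LASSO retains every coefficient larger than a multiple of $d_0^{1/2}r_n$. See Zhang and Huang (2008, theorem 2), which is the closest earlier work, as well as Meinshausen and Yu (2009) and Bühlmann and van de Geer (2011). The square root looks unavoidable, because the bias of a single coefficient can be that large (Zhang and Huang 2008, remark 4). It has been removed under incoherence or related conditions on the design (Lounici 2008; Wainwright 2009), or by using other estimators (Zhang 2013; Chen et al. 2026). Less is known about LAR. Su (2018) located its first false selection for independent predictors, and Gregory and Nordman (2026) studied its path when $d<n$.

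The LASSO bounds just mentioned hold at each tuning parameter in a range, whereas Wang's definition needs only one. Does this freedom lower the required signal? It does, by a polynomial factor. The bias hides a given predictor only on a short stretch of the path, so spoiling the whole path takes many predictors that hide in turn. Bounded eigenvalues limit how many can do so. We find that the worst-case thresholds for screening with $O(d_0)$ predictors are

$$
\text{LASSO:}\quad d_0^{1/3}r_n+\sigma(d_0/n)^{1/2},\qquad\qquad
\text{LAR:}\quad r_n\log d_0+\sigma(d_0/n)^{1/2}.
$$

In each expression, the first term is sharp up to a constant and the second up to a factor $(\log d_0)^{1/2}$. To our knowledge, neither threshold has been published. One consequence is that there are nearly orthogonal designs on which LAR covers the true model in $O(d_0)$ steps, although no LASSO solution covers it at all.

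Several tools are borrowed. The dual description of the paths follows Tibshirani and Taylor (2011, 2012). The bound on the LASSO model size is of the type proved by Zhang and Huang (2008). Lemma 1 uses the polynomial approximation idea of Demko, Moss, and Smith (1984). Lemma 2 uses a random polytope estimate going back to Gluskin (1989), and it leaves out one predictor at a time, as in Javanmard and Montanari (2018).

Section 2 describes the paths and Section 3 states the results. Section 4 constructs the least favorable designs, and Section 5 discusses what remains open. The proofs are in the Appendices.

## 2. THE TWO SOLUTION PATHS

### 2.1 The Model and Notations

We observe $n$ independent copies of $(X_1,\ldots,X_d,Y)$, where

$$Y=\sum_{j=1}^d\beta_jX_j+\varepsilon. \tag{2.1}$$

The predictors have mean zero, unit variances and covariance matrix $\Sigma=\Omega^{-1}$. The error is independent of them, with mean zero and variance $\sigma^2>0$. Let $\mathcal T=\{j:\beta_j\ne0\}$, $d_0=|\mathcal T|\ge 1$ and $\beta_{\min}=\min_{j\in\mathcal T}|\beta_j|$.

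Write $\mathbf X=(x_1,\ldots,x_d)$, $y$ and $e$ for the design matrix, response vector and error vector, each divided by $\sqrt n$. No further standardization is applied. Put $\mu=\mathbf X\beta$, $\hat\Sigma=\mathbf X^\top\mathbf X$ and $\zeta=\mathbf X^\top e$. A model $\mathcal M$ used as a subscript selects coordinates, columns or a principal submatrix. The projection onto the columns of $\mathbf X_{\mathcal M}$ is $P_{\mathcal M}$, and $Q_{\mathcal M}=I-P_{\mathcal M}$.

### 2.2 The Algorithms

We index both paths by the time $t=1/\lambda$, where $\lambda$ is the usual tuning parameter. For an estimate $\gamma(t)$ of $\beta$, define

$$\theta(t)=t\{y-\mathbf X\gamma(t)\},\qquad w(t)=\mathbf X^\top\theta(t),\qquad h(t)=t\{\beta-\gamma(t)\},$$

so that $\theta=\mathbf Xh+te$.

The LASSO estimate minimizes $\|y-\mathbf X\gamma\|^2/2+\lambda\|\gamma\|_1$, and its model $\mathcal A(t)$ is its support. It is unique with probability one (Tibshirani 2013), and $w_j=\operatorname{sign}(\gamma_j)$ on $\mathcal A(t)$. In the same coordinates, LAR runs as follows.

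*Step 1* (Initialization). Start at $\theta(0)=0$ with $\mathcal A=\emptyset$.

*Step 2* (Motion). Move $\theta$ with velocity $Q_{\mathcal A}y$ until $|w_j|=1$ for some $j\notin\mathcal A$.

*Step 3* (Entry). Add $j$ to $\mathcal A$ permanently and return to Step 2.

For LAR, $\gamma_j(t)=0$ up to and including the entry time of $j$. For both methods, $\theta$ is continuous and piecewise linear, with

$$\theta(0)=0,\qquad \dot\theta(t)=Q_{\mathcal A(t)}y\ \text{ between knots},\qquad \|w(t)\|_\infty\le1. \tag{2.2}$$

## 3. THEORETICAL PROPERTIES

### 3.1 The Technical Conditions

(C1) *Normality.* The predictor vector and the error are normal.

(C2) *Covariance matrix.* For fixed positive constants $\tau_{\min}$ and $\tau_{\max}$, the eigenvalues of $\Sigma$ lie in $(2\tau_{\min},\tau_{\max}/2)$.

(C3) *Sparsity.* $d\to\infty$ and $d_0\log d=o(n)$.

(C4) *Range of the lower bounds.* $d_0\to\infty$, $(\log n)^2=o(\log d)$ and $d_0^2\log d=o(n)$.

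Conditions (C1) and (C2) are those of Wang (2009). Put $\kappa=\tau_{\max}/\tau_{\min}$. The letters $c$ and $C$ denote positive constants that depend only on $\tau_{\min}$ and $\tau_{\max}$. We call a sequence of models *admissible* if it satisfies (C1), (C2) and $\|\beta\|\le\sigma$.

### 3.2 The Screening Consistency

A path is *screening consistent within size* $m_n$ if

$$P\{\mathcal T\subset\mathcal A(t)\text{ and }|\mathcal A(t)|\le m_n\text{ for some }t>0\}\to1. \tag{3.1}$$

Wang's definition is the case $m_n=n$. Let

$$\omega_n=\sigma\{d_0\log(2d_0)/n\}^{1/2}+\sigma d_0\log d/n .$$

*Theorem 1.* Assume (C1)–(C3), and let $C$ be sufficiently large.

(i) If $\beta_{\min}\ge C(d_0^{1/3}r_n+\omega_n)$, the LASSO path is screening consistent within size $9\kappa d_0$.

(ii) If $\beta_{\min}\ge C\{r_n\log(2d_0)+\omega_n\}$, the LAR path is screening consistent within size $256\kappa d_0$.

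The next result shows that the factors $d_0^{1/3}$ and $\log d_0$ are necessary. It places no restriction on the tuning parameter or on the model size.

*Theorem 2.* Assume (C4).

(i) There is an admissible sequence with $\beta_{\min}\ge cd_0^{1/3}r_n$ for which, with probability tending to one, no model on the LASSO path contains $\mathcal T$.

(ii) There is an admissible sequence with $\beta_{\min}\ge cr_n\log d_0$ for which, with probability tending to one, no model on the LAR path contains $\mathcal T$.

The first term of $\omega_n$ also reflects a real obstruction.

*Theorem 3.* Assume (C4), $m_n\ge d_0$ and $d_0^2m_n^2\log d=o(n)$. There is an admissible sequence with $\beta_{\min}\ge c\sigma(d_0/n)^{1/2}$ for which the probability in (3.1) tends to zero for both paths.

Under (C4), the second term of $\omega_n$ is $o(r_n)$. Comparing the three theorems therefore gives the following boundary in Wang's parameterization.

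*Corollary 1.* Fix $\sigma$. Let $\log d\asymp n^{\xi}$ and $d_0\asymp n^{\xi_0}$, where $\xi,\xi_0>0$ and $\xi+4\xi_0<1$. A path is screening consistent within size $O(d_0)$, for every admissible sequence with $\beta_{\min}\ge n^{-\xi_{\min}}$, if

$$
\begin{aligned}
2\xi_{\min}+\max(\xi+2\xi_0/3,\ \xi_0)&<1&&\text{for the LASSO},\\
2\xi_{\min}+\max(\xi,\ \xi_0)&<1&&\text{for LAR}.
\end{aligned}
$$

If the relevant inequality is strictly reversed, the conclusion is false.

For comparison, the classical LASSO bound requires $2\xi_{\min}+\xi+\xi_0<1$, and Wang's theorem for forward regression assumes $12\xi_{\min}+\xi+6\xi_0<1$. Corollary 1 covers every positive pair $(\xi,\xi_0)$ that the latter condition allows. It shows that permitting removals costs a polynomial factor in worst-case signal strength exactly when $\xi_0<3\xi$. In that range, the LASSO threshold is $d_0^{1/3}r_n$ up to constants, with or without a limit on the model size.

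### 3.3 A Randomized Tuning Rule

The LASSO path is not nested, so one still has to find a covering model on it. This can be done without a search. Define

$$\eta=2\tau_{\max}^{1/2}r_n,\qquad \lambda_n=2\kappa^{1/2}\eta,\qquad \bar t=1/\lambda_n .$$

*Theorem 4.* Consider the LASSO.

(i) Assume (C1)–(C3) and $\beta_{\min}\ge C(r_n+\omega_n)$, with $C$ sufficiently large. If $t^*$ is uniform on $[\bar t/2,\bar t]$ and independent of the data, then

$$P\{\mathcal T\not\subset\mathcal A(t^*)\}\le72\,d_0\Big(\frac{\lambda_n}{\tau_{\min}\beta_{\min}}\Big)^3+o(1).$$

(ii) Assume (C4). For every nonrandom sequence $t\in[\bar t/2,\bar t]$, there is an admissible sequence with $\beta_{\min}\ge cd_0^{1/2}r_n$ and $P\{\mathcal T\subset\mathcal A(t)\}\to0$.

## 4. THE LEAST FAVORABLE DESIGNS

Rescaling the response only changes the time scale, so we take $\sigma=1$. Fix $a\in(0,1/10]$ such that $[(1-3a)^2,(1+3a)^2]\subset(2\tau_{\min},\tau_{\max}/2)$. This is possible because $\Sigma$ has unit diagonal. Put $\rho=2(n/\log d)^{1/2}$.

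Below, the $Z_j$ are independent standard normal variables. Any predictor that is not described equals its own $Z_j$ and is irrelevant. A *bulk* is a set of $B$ relevant predictors $X_i=Z_i$, and $\bar X$ is their average. The index $i$ is reserved for the bulk whenever one is present.

*Example 1* (Hiding in turn). Let $H=\lfloor(a^2d_0/2)^{1/3}\rfloor$, $B=d_0-H-1$ and $b=H/(2\rho)$. Give each bulk predictor the coefficient $6b$. For $k=0,\ldots,H$, add

$$X_k=-k\bar X+v_k^{1/2}Z_k,\qquad v_k=1-k^2/B,\qquad \beta_k=b/v_k .$$

In the population, shrinkage of the bulk cancels the $k$th signal when $tb$ is within one unit of $k$. Good conditioning is guaranteed by $\sum_kk^2\le a^2B$, and this constraint produces the cube root.

*Example 2* (Successive masking). Let $q=\lceil a^{-2}\rceil$, let $R$ be the largest integer with $2q^{R-1}\le d_0$, and put $b=(R-1)/(2\rho)$. Take groups $\mathcal G_1,\ldots,\mathcal G_R$ of sizes $n_l=q^{R-l}$. For $j\in\mathcal G_l$, define

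$$E_j=v_l^{1/2}Z_j,\qquad X_j=E_j-\bar E_{l-1},$$

where $\bar E_l$ is the average over $\mathcal G_l$, $\bar E_0=0$, $v_1=1$ and $v_l=1-v_{l-1}/n_{l-1}$. The coefficients on $\mathcal G_l$ equal $\beta_{(l)}=b/v_l+\beta_{(l+1)}/q$, with $\beta_{(R+1)}=0$. They lie in $[b,2b]$, and the groups contribute $b\sum_l\sum_{j\in\mathcal G_l}E_j/v_l$ to the response. Complete $\mathcal T$ with independent predictors having coefficient $b$. In the population, each group is uncorrelated with the residual until the preceding group has entered.

*Example 3* (Tied decoys). Let $B=d_0-1$, $p=\lfloor a^2B\rfloor$, $v=1-1/B$ and $v_0=1-a^2$. Besides the bulk, take $p$ irrelevant decoys and one relevant target,

$$X_k=\bar X+v^{1/2}Z_k\quad(1\le k\le p),\qquad X_0=ap^{-1/2}\sum_{k=1}^pZ_k+v_0^{1/2}Z_0 .$$

Let $u>0$ be the unique solution of

$$v_0u+a^2E\min(u+Z_0,0)=0. \tag{4.1}$$

The target has coefficient $b=a^{-1}u(p/n)^{1/2}$, and each bulk predictor has coefficient $b\log n$. Once the bulk has entered, the decoys sit at the boundary of selection, and noise decides which of them enter. By (4.1), the selected decoys absorb the target's signal.

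In each example the predictors have unit variances, and $X=LZ$ with $\|L-I\|\le3a$. Indeed, $L-I$ is a diagonal matrix of norm at most $a^2$ plus at most two matrices of norm at most $a$. Thus (C2) holds. Under (C4) we also have $\|\beta\|\to0$ and $b\|\beta\|_1\to0$, so the examples are admissible for large $n$.

## 5. CONCLUDING REMARKS

Asking for one good model on a path is strictly weaker than asking for a good model at a prescribed tuning parameter. For the LASSO, it turns a square root into a cube root. For LAR, which keeps every predictor it has admitted, the corresponding factor is a logarithm. These are worst-case statements about the two paths, and they do not limit other selection procedures.

Two gaps remain where the term $\sigma(d_0/n)^{1/2}$ dominates. First, Theorems 1 and 3 differ by $(\log d_0)^{1/2}$. Second, Theorem 3 concerns models of limited size. We do not know whether, for $\xi_0>3\xi$, LASSO models with nearly $n$ predictors always screen at the cube root rate.

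## APPENDIX A: TWO LEMMAS AND THEIR PROOFS

*Lemma 1.* Assume (C1)–(C3), and let $m=\lceil258\kappa d_0\rceil$. With probability tending to one, the following hold for all $|\mathcal M|\le m$.

(a) The eigenvalues of $\hat\Sigma_{\mathcal M}$ lie in $[\tau_{\min},\tau_{\max}]$.

(b) $\|\zeta\|_\infty\le\eta$, and hence $\|P_{\mathcal M}e\|^2\le|\mathcal M|\eta^2/\tau_{\min}$.

(c) $\|\hat\Sigma_{\mathcal M}^{-1}\zeta_{\mathcal M}\|_\infty\le\Delta$, where $\Delta=C(r_n+\omega_n)$.

Parts (a) and (b) hold for any $m$ with $m\log d=o(n)$.

*Proof.* The singular values of an $n\times k$ standard normal matrix, $k\le n$, are within $\sqrt k+r$ of $\sqrt n$ with probability at least $1-2\exp(-r^2/2)$ (Davidson and Szarek 2001, theorem II.13). Taking $r=2(m\log d)^{1/2}$ and a union bound gives

$$\max_{|\mathcal M|\le m}\|\hat\Sigma_{\mathcal M}-\Sigma_{\mathcal M}\|\le C(m\log d/n)^{1/2}. \tag{A.1}$$

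This proves (a). Part (b) follows from the normal tail bound, conditionally on $\mathbf X$.

For (c), note that $\|\zeta_{\mathcal M}\|\le m^{1/2}\eta$. By (A.1), replacing $\hat\Sigma_{\mathcal M}$ by $\Sigma_{\mathcal M}$ costs at most $C\sigma m\log d/n$.

Write $\Sigma=\tau_{\max}(I-K)$, so that $\|K\|\le1-2/\kappa$. Obtain $\tilde K$ from $K$ by setting to zero the entries of absolute value less than $\vartheta=\kappa^{-1}m^{-3/2}$. Then $\|K_{\mathcal M}-\tilde K_{\mathcal M}\|\le m\vartheta$ and $\|\tilde K_{\mathcal M}\|\le1-1/\kappa$. Consequently,

$$\Big\|(I-K_{\mathcal M})^{-1}\zeta_{\mathcal M}-\sum_{k\ge0}(\tilde K_{\mathcal M})^k\zeta_{\mathcal M}\Big\|\le\kappa^2m\vartheta\cdot m^{1/2}\eta=\kappa\eta .$$

Each row of $\tilde K$ has at most $\vartheta^{-2}$ nonzero entries. Hence row $j$ of $(\tilde K_{\mathcal M})^k$ is supported in a nonrandom set $\mathcal J_{jk}$ that has size at most $\vartheta^{-2k}$ and does not depend on $\mathcal M$. The $j$th coordinate of the $k$th term of the series is thus at most $(1-1/\kappa)^kV_{jk}$ in absolute value, where

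$$V_{jk}=\max\{\|\zeta_{\mathcal S}\|:\mathcal S\subset\mathcal J_{jk},\ |\mathcal S|\le m\}.$$

Given $e$, we have $\zeta\sim N(0,\|e\|^2\Sigma/n)$. Bound the mean of $V_{jk}$ by $m^{1/2}$ times the expected largest absolute coordinate in $\mathcal J_{jk}$, and apply Gaussian concentration. With probability at least $1-d^{-k-2}$,

$$V_{jk}\le\|e\|n^{-1/2}\big[\{2m\log(2\vartheta^{-2k})\}^{1/2}+\{2\tau_{\max}(k+2)\log d\}^{1/2}\big].$$

The exceptional probabilities, summed over $j$ and $k$, total at most $2/d$. Since $\|e\|\le2\sigma$ with probability tending to one, summing the series proves (c). ∎

The second lemma shows that the population optimality conditions hold approximately along the entire sample path, after a random change of time. Define

$$s(t)=e^\top\theta(t),\qquad D(t)=s(t)\beta-\Omega w(t).$$

*Lemma 2.* Assume (C4). Consider an admissible sequence with $\sigma=1$ in which at least $d/2$ irrelevant predictors are mutually independent. Let $\delta=C(\log n/\log d)^{1/2}$. With probability tending to one, the following hold for all $t$ and all $j\in\mathcal T$.

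(a) On both paths, $\|\theta(t)\|\le\rho$, $|s(t)|\le2\rho$, and $s(t')\ge s(t)-2\|\beta\|_1$ for $t'\ge t$.

(b) For LAR, $|D_j(t)|\le\delta$ up to and including the entry time of $j$.

(c) For the LASSO, $|D_j|\le\delta$ if $\gamma_j=0$, and $\operatorname{sign}(\gamma_j)D_j\ge-\delta$ otherwise.

*Proof. Step 1* (Part (a)). Fix a unit vector $f$. The probability that $|x_l^\top f|\le(\log d/n)^{1/2}$ for all the independent irrelevant predictors $l$ is at most $(1-d^{-2/3})^{d/2}$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points, and use $\max_l\|x_l\|\le2$. With probability tending to one, every unit vector then satisfies $\max_{l\notin\mathcal T}|x_l^\top f|\ge1/\rho$. Therefore

$$\{\theta:|x_l^\top\theta|\le1\text{ for all }l\notin\mathcal T\}\subset\{\theta:\|\theta\|\le\rho\}. \tag{A.2}$$

This gives the first two claims. The third holds because $y^\top\theta=\beta^\top w+s$ is nondecreasing by (2.2).

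*Step 2* (Independent curves). Call a continuous curve $f(t)$ with $f(0)=0$ *expanding* if $f(t)^\top\{f(t')-f(t)\}\ge0$ for $t\le t'$. Equivalently,

$$\|f(t')-f(t)\|^2\le\|f(t')\|^2-\|f(t)\|^2.$$

An LAR curve is expanding because its projections are nested. So is $f(t)=\Pi(tz)$, where $z$ is any vector and $\Pi$ is the projection onto a closed convex set containing zero. Indeed, the defining inequality of a projection and the monotonicity of $\Pi$ give

$$f(t)^\top\{f(t')-f(t)\}\ge tz^\top\{f(t')-f(t)\}\ge0.$$

An expanding curve in the ball of radius $\rho\le\sqrt n$ has a $1/n$-net with at most $n^3+1$ points, namely the points where $\|f\|^2$ reaches a multiple of $n^{-2}$. Let $W\sim N(0,\nu^2I/n)$, with $\nu\le C$, be independent of such a curve. A union bound over the net gives

$$\sup_t|W^\top f(t)|\le6\nu\rho(\log n/n)^{1/2}+2\nu/n\le\delta/2, \tag{A.3}$$

except with probability $n^{-14}$. We apply (A.3) to fewer than $n^6$ curves below.

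*Step 3* (Part (b)). Fix $j\in\mathcal T$. Let $W=\mathbf X\Omega_{\cdot j}-\beta_je$ and $\nu^2=\Omega_{jj}+\beta_j^2$, so that $D_j=-W^\top\theta$. Put $x^\circ=x_j-W/\nu^2$. A covariance calculation shows that $W$ is independent of $(\mathbf X_{-j},y,x^\circ)$. Until $j$ enters, the LAR curve equals the one computed without $x_j$. Applying (A.3) to the latter proves (b).

*Step 4* (Part (c)). Let $\Pi$ project onto $\{\theta:|x_l^\top\theta|\le1,\ l\ne j\}$. This set lies in the ball in (A.2). The LASSO optimality conditions give $\theta=\Pi\{t(y-\gamma_jx_j)\}$. They also give

$$|\gamma_j|\le\|\gamma\|_1=\theta^\top y-\|\theta\|^2/t\le n.$$

Write $\varsigma=\operatorname{sign}(\gamma_j)$. There are three cases.

If $\gamma_j=0$, apply (A.3) to the curve $\Pi(ty)$.

If $|\gamma_j|\ge n^{-2}$, choose $g\in n^{-3}\mathbb Z\cap[-n,n]$ within $n^{-3}$ of $\gamma_j$, and let $\theta^\circ=\Pi\{t(y-gx^\circ)\}$. Inequality (A.3) holds simultaneously for all curves on this grid. Monotonicity of $\Pi$ yields

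$$\gamma_j\nu^{-2}W^\top(\theta-\theta^\circ)\le(g-\gamma_j)x^{\circ\top}(\theta-\theta^\circ).$$

Hence $\varsigma W^\top\theta\le\delta/2+C\rho/n\le\delta$.

If $0<|\gamma_j|<n^{-2}$, let $\theta^\circ=\Pi\{t(y+\varsigma W/n)\}$. Monotonicity now yields

$$\varsigma W^\top(\theta-\theta^\circ)\le n|\gamma_j|\,|x_j^\top(\theta-\theta^\circ)|\le C\rho/n.$$

For either fixed sign $\varsigma$, the vector $W-\varsigma\nu^2e/(n-\varsigma\beta_j)$ is independent of $(\mathbf X_{-j},\,y+\varsigma W/n)$. Applying (A.3) to this vector gives $|W^\top\theta^\circ|\le\delta/2+C\rho/n$. Again $\varsigma W^\top\theta\le\delta$. ∎

## APPENDIX B: PROOF OF THEOREM 1

We work on the event of Lemma 1. For $t\le\bar t$, we have $t\eta\le1/(2\sqrt\kappa)\le1/2$. Either signal assumption implies $\beta_{\min}\ge2\sqrt\kappa\Delta$.

*Step 1* (A missing predictor forces progress). Suppose that $\mathcal M=\mathcal A\cup\mathcal T$ has size at most $m$, and let $\mathcal U=\mathcal T\setminus\mathcal A$. The vector $Q_{\mathcal A}\mu$ is a combination of the columns in $\mathcal M$, with coefficients $\beta_{\mathcal U}$ on $\mathcal U$. Thus $\|Q_{\mathcal A}\mu\|^2\ge\tau_{\min}\|\beta_{\mathcal U}\|^2$. With $g=\hat\Sigma_{\mathcal M}^{-1}\zeta_{\mathcal M}$, Lemma 1(c) gives

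$$|\mu^\top Q_{\mathcal A}e|=|(Q_{\mathcal A}\mu)^\top\mathbf X_{\mathcal U}g_{\mathcal U}|\le\|Q_{\mathcal A}\mu\|(\tau_{\max}|\mathcal U|)^{1/2}\Delta\le\|Q_{\mathcal A}\mu\|^2/2.$$

By (2.2), on either path,

$$\beta^\top\dot w=\mu^\top Q_{\mathcal A}y\ge\tfrac12\|Q_{\mathcal A}\mu\|^2\ge\tfrac12\tau_{\min}\|\beta_{\mathcal U}\|^2. \tag{B.1}$$

*Step 2* (The LASSO model size). Let $\mathcal E(t)=\{j:|w_j(t)|=1\}$, which contains $\mathcal A(t)$, and take $t\le\bar t$. In the identity $\|\mathbf Xh\|^2=h^\top(w-t\zeta)$, every term with $j\notin\mathcal T$ is nonpositive. Hence $\|\mathbf Xh\|^2\le\frac32d_0^{1/2}\|h\|$. If $|\mathcal E|\le9\kappa d_0$, Lemma 1(a) then gives

$$\tau_{\min}\|h\|^2\le\|\mathbf Xh\|^2\le9d_0/(4\tau_{\min}). \tag{B.2}$$

Conversely, suppose that the second inequality in (B.2) holds. Each $j\in\mathcal E$ has $|x_j^\top\mathbf Xh|\ge1/2$. Every subset of $\mathcal E$ with at most $m$ elements therefore has at most $4\tau_{\max}\|\mathbf Xh\|^2\le9\kappa d_0$ elements, and so $|\mathcal E|\le9\kappa d_0$.

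The bound on $|\mathcal E|$ thus holds at the same times as the bound on $\|\mathbf Xh\|$. This set of times is open in $[0,\bar t]$ by the first description and closed by the second. It contains zero, so it is all of $[0,\bar t]$. This step uses no assumption on $\beta_{\min}$.

*Step 3* (The cube root). Put $t=\bar t/2$ and $\mathcal W=\{j\in\mathcal T:\beta_j\gamma_j(t)\le0\}$. On $\mathcal T\setminus\mathcal W$ we have $w_j=\operatorname{sign}(\beta_j)$, and on $\mathcal W$ we have $|h_j|\ge t|\beta_j|$. By (B.2),

$$\beta^\top\{w(\bar t)-w(t)\}\le\|\beta\|_1-\beta^\top w(t)\le2\sum_{j\in\mathcal W}|\beta_j|\le\frac{2\|h\|^2}{t^2\beta_{\min}}\le\frac{9d_0}{2\tau_{\min}^2t^2\beta_{\min}}.$$

By (B.1), $\beta^\top w$ is nondecreasing, and it grows at rate at least $\tau_{\min}\beta_{\min}^2/2$ whenever a relevant predictor is missing. The fraction of $[\bar t/2,\bar t]$ on which $\mathcal T\not\subset\mathcal A$ is therefore at most

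$$\frac{9d_0}{(\tau_{\min}t\beta_{\min})^3}=72\,d_0\Big(\frac{\lambda_n}{\tau_{\min}\beta_{\min}}\Big)^3. \tag{B.3}$$

This is less than one for large $C$, which proves (i).

*Step 4* (The LAR model size). Let $t_*$ be the smaller of $\bar t$ and the first time at which $|\mathcal A|>256\kappa d_0$. For $j\in\mathcal T$, let $t_j$ be the smaller of $t_*$ and the entry time of $j$. Define

$$S=\sum_{j\in\mathcal T}|\beta_j|t_j,\qquad J=\int_0^{t_*}t\,\|Q_{\mathcal A(t)}\mu\|^2\,dt .$$

The coordinate $w_j$ is constant after entry. Hence the Cauchy–Schwarz inequality, (B.1) and integration by parts give

$$\frac{\tau_{\min}S^2}{2d_0}\le\frac{\tau_{\min}}2\sum_{j\in\mathcal T}\beta_j^2t_j^2\le J\le2\int_0^{t_*}\beta^\top\{w(t_*)-w(t)\}\,dt\le4S .$$

Thus $S\le8d_0/\tau_{\min}$. Since the models are nested, the vector $\psi=\int_0^{t_*}Q_{\mathcal A(t)}\mu\,dt$ satisfies $\|\psi\|^2=2J\le64d_0/\tau_{\min}$.

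Take any $\mathcal M\subset\mathcal A(t_*)$ with $|\mathcal M|\le m$ that contains all predictors entering before $t_*$. For $t<t_*$, we have $\mathbf X_{\mathcal M}^\top Q_{\mathcal A(t)}e=\mathbf X_{\mathcal M}^\top(P_{\mathcal M}-P_{\mathcal A(t)})e$. Therefore

$$|\mathcal M|^{1/2}=\|\mathbf X_{\mathcal M}^\top\theta(t_*)\|\le\tau_{\max}^{1/2}(\|\psi\|+t_*\|P_{\mathcal M}e\|)\le8(\kappa d_0)^{1/2}+|\mathcal M|^{1/2}/2.$$

This excludes $|\mathcal M|=\lfloor256\kappa d_0\rfloor+1$. It follows that $t_*=\bar t$ and $|\mathcal A(\bar t)|\le256\kappa d_0$.

*Step 5* (The logarithm). Let $G(t)=\sum_{j\in\mathcal T}|\beta_j|(t_j-t)_+$, so that $-\dot G=\|\beta_{\mathcal U}\|_1$ almost everywhere on $[0,\bar t]$. Integrating (B.1) from $t$ to $\bar t$ gives

$$\tfrac12\tau_{\min}\beta_{\min}G(t)\le\beta^\top\{w(\bar t)-w(t)\}\le-2\dot G(t).$$

With $\ell=\tau_{\min}\beta_{\min}/4$, we obtain $G(t)\le(8d_0/\tau_{\min})\exp(-\ell t)$.

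Suppose that a relevant predictor is missing at $\bar t$ and that $\ell\bar t\ge1$. Then $G(\bar t-1/\ell)\ge\beta_{\min}/\ell=4/\tau_{\min}$, which forces $\ell\bar t\le1+\log(2d_0)$. For large $C$, the assumption in (ii) gives $\ell\bar t>1+\log(2d_0)$. Hence no relevant predictor is missing. ∎

## APPENDIX C: PROOF OF THEOREM 2

We work on the event of Lemma 2 and write $\alpha(t)=bs(t)$. Enlarge $\delta$, keeping $\delta\to0$, so that $2b\|\beta\|_1\le\delta$. Then $\alpha(0)=0$, and $\alpha$ never falls more than $\delta$ below an earlier value. We take $n$ large enough that $\delta\le1/12$.

*Step 1* (The LASSO). Use Example 1, for which $\beta_{\min}=b\ge cd_0^{1/3}r_n$ and $-\delta\le\alpha\le H$. Let $\bar w$ be the average of $w_i$ over the bulk. The relevant predictors contribute $\sum_iw_i^2+\sum_k(w_k+k\bar w)^2/v_k$ to $w^\top\Omega w$. Differentiating gives

$$D_k=\frac{\alpha-k\bar w-w_k}{v_k},\qquad D_i=6\alpha-w_i-\frac1B\sum_k\frac{k(w_k+k\bar w)}{v_k}. \tag{C.1}$$

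The last term of $D_i$ has absolute value at most $2a^2/(1-a^2)<1/2$. By Lemma 2(c),

$$\gamma_k\ne0\quad\text{implies}\quad|\alpha-k\bar w|\ge1-\delta. \tag{C.2}$$

If $\alpha\le1/2$, then (C.2) shows that the predictor $k=0$ is missing. If $\alpha>1/2$, then $D_i>\delta$ throughout the bulk, so every $\gamma_i$ is positive and $\bar w=1$. In that case, (C.2) shows that the predictor whose index $k$ is nearest to $\alpha$ is missing. This proves (i).

*Step 2* (Equations for LAR). Use Example 2, for which $\beta_{\min}\ge b\ge cr_n\log d_0$ and $\alpha\le R-1$. For $j\in\mathcal G_l$, define $u_j=w_j+\bar u_{l-1}$, where bars denote group averages and $\bar u_0=0$. The groups contribute

$$\sum_l\sum_{j\in\mathcal G_l}(\alpha u_j-u_j^2/2)/v_l$$

to the function $s\beta^\top w-w^\top\Omega w/2$, whose gradient in $w$ is $D$. The chain rule gives $(\alpha-u_j)/v_l=D_j-\bar D_{l+1}/q$, with $\bar D_{R+1}=0$. By Lemma 2(b),

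$$|\alpha(t)-u_j(t)|\le2\delta \tag{C.3}$$

if neither $j$ nor any member of the next group has entered before $t$.

*Step 3* (One group at a time). Let $T_0=0$. For $l\ge1$, let $T_l$ be the first time at which $\alpha=l+1/4$. Suppose that $T_l$ is finite, that groups $1,\ldots,l$ have fully entered by $T_l$ with $w_j=1$, and that no member of a later group has entered. This is true for $l=0$. From then on $\bar u_l=l$, and $l-\delta\le\alpha\le l+5/4$ until $T_{l+1}$.

Consider the times from $T_l$ up to the earlier of $T_{l+1}$ and the first entry from a group beyond $l+1$. By (C.3), a member of $\mathcal G_{l+1}$ satisfies $|w_j-(\alpha-l)|\le2\delta$ until it enters. It can therefore enter only with $w_j=1$, and only when $\alpha\ge l+1-2\delta$. Afterwards, $u_j=l+1$ and $\alpha\ge l+1-3\delta$.

It follows that $|\alpha-u_j|\le1/4$ on $\mathcal G_{l+1}$, and the same holds on all later groups by (C.3). Hence $|w_j|\le1/2$ on all groups beyond $l+1$, and none of their members can enter by $T_{l+1}$. If $T_{l+1}$ is finite, a member of $\mathcal G_{l+1}$ still missing at that time would have $w_j\ge5/4-2\delta>1$. This is impossible, so the induction continues.

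Since $\alpha\le R-1$, we have $T_{R-1}=\infty$. Applying the argument at the last finite $T_l$ shows that no member of $\mathcal G_R$ ever enters. ∎

## APPENDIX D: PROOF OF THEOREM 3

Use Example 3, for which $\beta_{\min}=b\ge c(d_0/n)^{1/2}$. Let $z_j$ be the sample vector of $Z_j$ divided by $\sqrt n$. The *block* consists of the bulk, the decoys and the target. All bounds below hold with probability tending to one, uniformly over the times at which $|\mathcal A(t)|\le m_n$.

*Step 1* (Approximate equations). Let $\mathcal M=\mathcal A\cup\mathcal T$. Lemmas 1(b) and 2(a) give $\rho\ge\|\theta\|\ge t\|Q_{\mathcal M}e\|\ge t/2$. Since $h_{\mathcal M}=\hat\Sigma_{\mathcal M}^{-1}(w-t\zeta)_{\mathcal M}$, it follows that $\|h\|_1\le Cm_n$. Bernstein's inequality gives $\max_{j,l}|z_j^\top x_l-L_{lj}|\le Cr_n$. Thus

$$|z_j^\top\theta-(L^\top h)_j-tz_j^\top e|\le\delta',\qquad\delta'=Cm_nr_n=o(1/d_0). \tag{D.1}$$

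Let $\bar w$ be the bulk average of $w$, and put $\bar h=B^{-1}\sum_{k=1}^ph_k$. With errors at most $\delta'$, (D.1) yields

$$
\begin{aligned}
w_i&\approx h_i+\bar h+tz_i^\top e,\\
w_k&\approx\bar w+vh_k+v^{1/2}(ap^{-1/2}h_0+tz_k^\top e),\\
w_0&\approx a(pv)^{-1/2}\sum_{k=1}^p(w_k-\bar w)+v_0h_0+v_0^{1/2}tz_0^\top e .
\end{aligned} \tag{D.2}
$$

Let $c_k=un^{-1/2}+z_k^\top e$. Within the block, all $|c_k|$ and $|z_j^\top e|$ are at most $\chi=C(\log n/n)^{1/2}$. Put $\varphi(t)=t\chi+\delta'$, which is $o(1)$ for $t\le2\rho$. Because $\|L^{-1}\|\le1/0.7$, solving (D.1) on the block gives

$$\|h_{\rm block}\|\le\{0.49^{-1}+o(1)\}(B+p+1)^{1/2}.$$

Therefore $|\bar h|\le p^{1/2}\|h_{\rm block}\|/B\le1/4$.

*Step 2* (Cancellation). Let $\operatorname{clip}(\cdot)$ denote truncation to $[-1,1]$, and define

$$F(t,\bar w)=a(pv)^{-1/2}\sum_{k=1}^p\{\operatorname{clip}(\bar w+v^{1/2}tc_k)-\bar w\}+tv_0b+v_0^{1/2}tz_0^\top e.$$

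Since $t|c_k|=o(1)$,

$$F(t,1)=t\Big\{ap^{-1/2}\sum_{k=1}^p\min(c_k,0)+v_0b+v_0^{1/2}z_0^\top e\Big\}.$$

The variables $\sqrt n\,z_k^\top e/\|e\|$ are independent standard normal, and $\|e\|=1+O_p(n^{-1/2})$. By (4.1), the expression in braces is $O_p(n^{-1/2})$. Hence

$$\sup_{t\le2\rho}|F(t,1)|=O_p\{(\log d)^{-1/2}\}. \tag{D.3}$$

For early times, put $t^\circ=2/(b\log n)$ and note that

$$p^{1/2}\varphi(t)+tb=o(1)\quad\text{uniformly for }t\le t^\circ. \tag{D.4}$$

*Step 3* (The LASSO). If $t\ge t^\circ$ and $\gamma_i\le0$ for a bulk predictor, then $h_i\ge2$, and (D.2) gives the impossible inequality $w_i>1$. Thus $\bar w=1$ for $t\ge t^\circ$. By (D.3) and (D.4), $F(t,\bar w)=o(1)$ at all the times under consideration.

The optimality conditions for a decoy give $w_k=\operatorname{clip}(w_k-vh_k)$. Substitute the second line of (D.2) into this identity, and substitute the result into the third line. Up to an error $O(p^{1/2}\delta')=o(1)$, this expresses $w_0$, for the given $t$ and $\bar w$, as a nondecreasing function of $h_0$. That function equals $F(t,\bar w)$ at $h_0=tb$.

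If $\gamma_0>0$, then $h_0<tb$, so $1=w_0\le o(1)$. If $\gamma_0<0$, then $-1=w_0\ge-o(1)$. Both are impossible, so the target is missing.

*Step 4* (LAR before the target enters). Suppose that the target enters at a time $t_0$ with $|\mathcal A(t_0)|\le m_n$. Consider $t\le t_0$, so that $h_0=tb$. By (D.2), a bulk predictor satisfies $w_i\ge tb\log n-1/3$ until it enters. Thus bulk predictors enter with $w_i=1$, we always have $\bar w\ge-1/3$, and $\bar w=1$ for $t\ge t^\circ$.

A decoy satisfies $|w_k-\bar w|\le\varphi(t)$ until it enters, so it also enters with $w_k=1$. Afterwards, (D.2) gives $vh_k\ge-\varphi(t)$. In particular, $\bar h\ge-\varphi(t)$.

Let $t_{\rm f}$ be the first entry time of a decoy, if there is one. We have $\bar h=0$ up to $t_{\rm f}$. Therefore

$$1\le\bar w(t_{\rm f})+\varphi(t_{\rm f})\le t_{\rm f}\,b\log n+2\varphi(t_{\rm f}). \tag{D.5}$$

For $t\ge t_{\rm f}$, (D.2) and (D.5) give $w_i\ge1-4\varphi(t)$ throughout the bulk. Consequently, $|w_k-\bar w|\le4\varphi(t)$ for every decoy and every $t\le t_0$.

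*Step 5* (The target cannot enter). If $t_0\le t^\circ$, the last bound, together with (D.2) and (D.4), gives $w_0(t_0)=o(1)$.

If $t_0>t^\circ$, then $\bar w(t_0)=1$. A decoy entering at $t_k\le t_0$ satisfies $v^{1/2}t_kc_k\ge-\delta'$ by (D.2), and $t_k\ge1/(2b\log n)$ by (D.5). Under (C4),

$$v^{1/2}t_0c_k\ge-4\rho b(\log n)\delta'\ge-d_0^{1/2}\delta'.$$

So every decoy, whether or not it has entered, has $w_k(t_0)$ within $d_0^{1/2}\delta'$ of $\operatorname{clip}(1+v^{1/2}t_0c_k)$. By (D.2) and (D.3),

$$w_0(t_0)=F(t_0,1)+O(d_0\delta')=o(1).$$

Both cases contradict $|w_0(t_0)|=1$. ∎

## APPENDIX E: PROOF OF THEOREM 4

Part (i) follows from (B.3), whose derivation used only Lemma 1 and $\beta_{\min}\ge2\sqrt\kappa\Delta$.

For (ii), take $\sigma=1$ and modify Example 1. Let $B=d_0-1$, keep the single index $k=\lfloor a\sqrt B\rfloor$, and set $b=k/t$. The sequence is admissible, and $\beta_{\min}\ge cd_0^{1/2}r_n$. Step 2 of Appendix B gives $\|h\|_1\le Cd_0$. Hence

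$$\alpha(t)=k\|e\|^2+b\,\zeta^\top h=k+O_p\{(d_0/n)^{1/2}+d_0^{3/2}r_n^2\}=k+o_p(1).$$

As in Appendix C, (C.1) gives $\bar w=1$, and then (C.2) gives $\gamma_k(t)=0$ with probability tending to one. ∎
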